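# The Cost of Learning a Rayleigh Fading Channel under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-latency wireless link usually opens each time slot with pilots, reports a channel estimate, and adapts its code rate. This paper determines how much of the resulting loss is unavoidable. We consider a single-antenna Rayleigh block-fading link with slots of $n$ symbols, constant arrivals below the ergodic capacity, and no power allocation. Packets must be delivered in order, with a fixed delay limit of at least one slot. The receiver feeds back its outputs without noise at the end of each slot and $K\ge1$ times inside it, first at a fixed position and then at positions that it may adapt. As $n$ grows, and up to logarithmic factors, the smallest delay violation probability over all randomized coding schemes exceeds that of an ideal link by
$$n^{-3(2^K-1)/(3\cdot 2^K+1)}.$$
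With one report the excess is $n^{-3/7}$, and the report belongs after $n^{6/7}$ symbols. The best pilot-based scheme with one report has excess $n^{-1/3}$. Without a report inside the slot, the excess does not vanish. The converse allows coding across packets and slots. It rests on Gaussian hypercontractivity and on an anti-concentration theorem of Eldan, Lee and Lehec.

## I. Introduction

A wireless control loop produces a packet in every time slot, and each packet is due a few slots later. On a fading channel, the backlog left by weak slots must be cleared in strong ones. The transmitter therefore has to find out how strong a slot is while the slot is running.

Schiessl, Al-Zubaidy, Skoglund and Gross [1] studied the usual solution: send $m$ pilots, feed back an estimate, and fill the slot with one codeword at an adapted rate. They asked how $m$ should be chosen and whether training is worthwhile at all. Their answers are numerical and concern this one architecture. A transmitter could also send data while the channel is being measured, superimpose packets, or complete a codeword in a later slot. To know what the missing channel state information (CSI) really costs, one needs a converse that covers all such schemes.

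In information theory, the finite blocklength penalty is of order $n^{-1/2}$ on the Gaussian channel [2]. This term vanishes for a single fixed-rate message under quasi-static fading, even without CSI [3]. Training lengths have been optimized for ergodic rates within pilot-based schemes [4], [5]. Feedback codes have been studied with unrestricted decoding times [6], few decoding times [7], delayed CSI [8] and noisy stop feedback [9]. These works do not treat a stream of packets whose deadlines compete for the same slot.

In networking, effective capacity [10] and stochastic network calculus [11] turn a given service process into delay estimates. They have been combined with finite blocklength coding [12] and with imperfect CSI [1], [13], for prescribed transmission schemes. Converses for streams are known in other limits: Sahai [14] lets the deadline grow, and Khisti and Draper [15] let the SNR grow on a link without feedback. We know of no earlier result that identifies the cost of channel learning over all codes at a fixed deadline and SNR.

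For the model of Sec. II, and as $n\to\infty$, this paper makes three contributions.

- We find the optimal excess violation probability and the optimal position of the first report, up to logarithmic factors, for every fixed number of reports per slot.
- We answer the two questions of [1] in this limit. A report inside the slot is necessary to approach the ideal link. With one report, filling the time before it with pilots is suboptimal by a power of $n$.
- We give a converse method for competing deadlines. A nearly ideal scheme must supply the most urgent packet with almost exactly the information it lacks. The inequalities of [16]–[18] limit how accurately this can be done.

Several ingredients are borrowed. The angle metric and the smoothing effect of fading come from [3]. The invariance of the Gaussian information density under feedback appears in [19], and enlarging a message during its transmission in [8]. Backspace signals are discussed in [14]. Semigroup inequalities have been used for other converses [20], and a square-root gain per round is familiar from batched bandits [21].

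Sec. II gives the model and Sec. III the results and proofs. Sec. IV compares transmission strategies, and Sec. V concludes.

Data is measured in nats. We set
$$\lambda=\ln n,\qquad \tau=\lambda^2,\qquad \theta=\lambda^5,\qquad N=\lceil\lambda^2\rceil .$$
Positive constants $c,c',\dots$ and those in $O(\cdot)$ depend only on the fixed parameters $\bar\gamma,\alpha,w,K$ defined below. We write $f\lesssim g$ if $f\le\lambda^c g$ for all large $n$, and $f=\tilde\Theta(g)$ if $f\lesssim g\lesssim f$. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

## II. System Model

Each slot has $n$ symbols. In slot $i$ the channel is $Y=H_iX+Z$. The gains $H_i\sim\mathcal{CN}(0,\bar\gamma)$ and the noise samples $Z\sim\mathcal{CN}(0,1)$ are all independent, and neither terminal knows $H_i$. Put $\Gamma_i=|H_i|^2$ and $C_i=\ln(1+\Gamma_i)$. The density of $C_i$ is bounded, continuous and positive on $[0,\infty)$.

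### A. Feedback

A slot is cut into phases $f=0,\dots,K$ at the instants
$$0=t_0<t_1=m\le t_2\le\dots\le t_{K+1}=n .$$
Phase $f$ has length $\ell_f=t_{f+1}-t_f$, input $X_f$ and output $Y_f$. After each phase, the receiver reports its outputs instantly and without noise. There are thus $K$ reports inside the slot and one at its end. For $K=0$ we have $m=n$.

As in [1], $m$ is a fixed parameter of the frame. For $1\le f<K$, the instant $t_{f+1}$ may depend on all outputs up to $t_f$.

### B. Data Transmission

The input $X_f$ is any function of the packets that have arrived, the reports so far, and randomness shared with the receiver. There is no power allocation between phases: we require $\|X_f\|^2\le\ell_f$.

A scheme is *pilot-based* if $X_0$ is a fixed sequence. The architecture of [1] is pilot-based with $K=1$.

### C. Queueing Model

Packet $W_k$ arrives at the start of slot $k$. The packets are independent and uniform, with size $B$ equal to $n\alpha$ rounded to whole bits. We assume $0<\alpha<\mathbb E[C]$ and fix an integer delay $w\ge1$.

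At the end of slot $k+w$, the receiver outputs an estimate $\hat W^k$ of $W^k=(W_1,\dots,W_k)$. The delay violation probability is
$$p_{\rm v}=\sup_k\mathbb P\{\hat W^k\ne W^k\}.$$
As in [1], a deadline is met only when all data up to that packet has been delivered. An undetected error counts as a violation.

The *ideal link* serves $nC_i$ nats in slot $i$, in order of arrival. Its violation probability is
$$p_\infty=\mathbb P\{C_1+\dots+C_{j+w}<j\alpha\ \text{ for some } j\ge1\}.$$

### D. Problem Statement

Let $p_K^*(n,m)$ be the infimum of $p_{\rm v}$ over all schemes. We seek the excess $p_K^*(n,m)-p_\infty$ and the best $m$ as $n\to\infty$, with $\bar\gamma,\alpha,w,K$ fixed.

## III. Analysis

The first theorem gives the trade-off between an early and a late first report.

**Theorem 1.** *In the model of Sec. II, fix $K\ge1$. Uniformly in $1\le m\le n$,*
$$p_K^*(n,m)-p_\infty\ \gtrsim\ \Psi_K(n,m):=\Big(\frac mn\Big)^3+\frac1n\Big(\frac n{\sqrt m}\Big)^{2^{1-K}} .$$
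*The reverse bound $\lesssim$ holds for $n^{2/3}\le m\le n$. Consequently,*
$$\min_m p_K^*(n,m)-p_\infty=\tilde\Theta(n^{-e_K}),\qquad e_K=\frac{3(2^K-1)}{3\cdot2^K+1},$$
*and every minimizing $m$ is $\tilde\Theta(n^{1-e_K/3})$.*

The second theorem covers the counterparts of the links compared in [1].

**Theorem 2.** *In the model of Sec. II:*

*(a) Among pilot-based schemes with $K=1$, the smallest excess is $\tilde\Theta(n^{-1/3})$, attained at $m=\tilde\Theta(n^{2/3})$.*

*(b) For $K=0$, $\liminf_n p_0^*(n,n)>p_\infty$.*

*(c) If $K=0$ but both terminals are told $H_i$ at the start of slot $i$, the smallest excess is $\tilde\Theta(n^{-1/2})$.*

Sec. III-A describes the information that a slot can carry. Secs. III-B to III-E prove the converses, Sec. III-F constructs the codes, and Sec. III-G combines the bounds.

### A. The Information Budget of a Slot

Consider a phase of length $\ell\le n$ with $\|X\|^2=\ell$. Let $q_H$ be the density of $\mathcal{CN}(0,(1+\Gamma)\mathrm{Id}_\ell)$. The *budget* of the phase is
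$$\iota=\ln\frac{p(Y|X,H)}{q_H(Y)}=\ell C+\frac{\|Y\|^2}{1+\Gamma}-\|Z\|^2 .$$
The *score* of a vector $x$, which can be computed without knowing $H$, is
$$A(x)=-(\ell-1)\ln\Big(1-\frac{|\langle x,Y\rangle|^2}{\|x\|^2\|Y\|^2}\Big).$$

**Lemma 1.** *Outside a negligible event, $\Gamma\le\lambda^2$ and*
$$|\iota-\ell C|=O(\lambda^2)\sqrt{1+\ell\min\{\Gamma,1\}} .$$
*If $\ell\ge\lambda^3$, then also $|A(X)-\iota|=O(\lambda^2)$ and $|\ln(\|Y\|^2/\ell)-C|=O(\lambda/\sqrt\ell)$.*

Let $I_i$ be the sum of the budgets of the phases of slot $i$.

**Lemma 2.** *Suppose that $\|X_f\|^2=\ell_f$ in every phase and $B=n\alpha+O(1)$. Then $(H_i,I_i)$ is independent of the packets, the shared randomness and the earlier slots. It has the law of $(H,\iota)$ for one phase of length $n$. Moreover,*
$$\sup_x|\mathbb P\{I_i\le nx\}-\mathbb P\{C\le x\}|\lesssim 1/n, \tag{1}$$
*and for $0\le x\le\theta$,*
$$\big|\mathbb P\{I_1+\dots+I_{j+w}<jB-x\text{ for some }1\le j\le N\}-p_\infty\big|\lesssim1/n. \tag{2}$$
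*This remains true if the transmitter knows $H_i$ during slot $i$.*

Both proofs are in the Appendix. By (1), there is a constant $c_1$ such that an interval $\mathcal J$ of length $x$ satisfies
$$\mathbb P\{I_i\in\mathcal J\}\lesssim\frac{x+1}n,\qquad\text{and}\qquad \mathbb P\{I_i\in\mathcal J\}\ge\frac{cx}n\ \text{ if }\mathcal J\subset[0,3B],\ x\ge\lambda^{c_1}. \tag{3}$$

### B. Queueing Analysis of an Arbitrary Scheme

Fix any scheme. Append to each phase one symbol that spends the unused energy and whose output is ignored. This changes $n$ and $m$ by $O(1)$. For the converse we may therefore assume that every phase is nonempty and that Lemma 2 applies.

We examine a slot in which one packet is due and the next is waiting. Set $k=N+1$, $T=k+w$ and
$$b=\Big\lceil B-\sum_{i=k}^{T-1}I_i\Big\rceil .$$
Let $\Omega$ be the event that

- $\sum_{i=k-j}^{k-1}I_i\ge jB$ for $1\le j\le N$, and
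- $I_k,\dots,I_{T-1}$ are nonnegative with sum at most $B$.

On $\Omega$, the number $b$ is what packet $k$ would still lack at the start of its last slot if nothing had been wasted. We have
$$\mathbb P\{\Omega,\ u\le b\le2u\}\ge cu/n\qquad(\sqrt n\le u\le B/8). \tag{4}$$
Indeed, the first condition has probability bounded below, by (1) and the positive drift of $C_i-\alpha$. For the rest, put $I_k,\dots,I_{T-2}$ in $[0,B/(2w)]$ and apply (3) to $I_{T-1}$.

Let $\mathcal G$ denote the knowledge of a genie-aided receiver at a given time. It comprises the shared randomness, the outputs so far, and the gains of all slots that have begun. From the start of slot $T$ it also contains $(1_\Omega,b1_\Omega)$. For $k'\in\{k,k+1\}$, define the *missing information*
$$\sigma_{k'}=-\ln P(W^{k'}|\mathcal G)\ge0,$$
evaluated at the true packets.

For a phase with output $Y$, and with $\mathcal G$ taken at its start, put
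$$J=\ln\frac{p(Y|W^{k'},\mathcal G)}{q_H(Y)},\qquad D=\ln\frac{p(Y|\mathcal G)}{q_H(Y)} .$$
By Bayes' rule, the phase changes $\sigma_{k'}$ by
$$-J+D=-\iota+(\iota-J)+D. \tag{5}$$
Thus $\iota-J$ is budget not spent on $W^{k'}$, and $D$ is budget that is wasted altogether. Each of $e^{-D}$, $e^{-J}$ and $e^{J-\iota}$ is a likelihood ratio with mean at most one. Hence, outside a negligible event,
$$D\ge-\tau,\qquad -\tau\le J\le\iota+\tau. \tag{6}$$

We need three further facts.

- Revealing a new gain does not change $\sigma_{k'}$. The pair $(1_\Omega,b1_\Omega)$ takes $O(n)$ values, so revealing it lowers $\sigma_{k'}$ by at most $2\tau$ outside a negligible event.
- Just before slot $k'-j+1$ we have $\sigma_{k'}\ge jB$, because $j$ of the packets have not arrived.
- Let $\sigma_{k'}^{\rm end}$ be the value at the end of slot $k'+w$. The probability that $\hat W^{k'}$ is correct while $\sigma^{\rm end}_{k'}>\tau$ is at most $e^{-\tau}$.

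Over $O(N)$ slots, the slack terms add up to $O(\lambda^4)=o(\theta)$. Summing (5) therefore shows that
$$V_{k'}=\Big\{\sum_{i=k'-j+1}^{k'+w}I_i<jB-\theta\ \text{ for some }1\le j\le N\Big\}$$
forces a violation for $W^{k'}$, outside a negligible event. By (2), violations outside $V_{k'}$ are then rare:
$$\mathbb P\{\sigma^{\rm end}_{k'}>\tau,\ V_{k'}^c\}\le L/n,\qquad L:=n(p_{\rm v}-p_\infty)^++\lambda^{c_2}. \tag{7}$$
Here $c_2\ge\max\{c_1,9\}$ is a sufficiently large constant. The goal is to bound $L$ from below.

In the rest of the converse, $\iota_f,J_f,D_f$ refer to phase $f$ of slot $T$, with $k'=k$. Note that $D_f$ does not depend on $k'$. Let $a_0$ be the value of $\sigma_k$ at the start of slot $T$, after the pair has been revealed. On $\Omega$, outside a negligible event, (5) and (6) give $a_0\ge b-\theta$ and, for every $f$,
$$\sigma_k^{\rm end}\ge\max\{a_0,\ b+\iota_0-J_0\}-I_T-\theta, \tag{8}$$
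$$\sigma_{k+1}^{\rm end}\ge b+B+D_f-I_T-I_{T+1}-\theta. \tag{9}$$

**Lemma 3.** *For $\lambda^{c_2}\le x\le B/2$ and every phase $f$:*

*(a) $\mathbb P\{\Omega,\ I_T\ge b,\ \sigma_k^{\rm end}>\tau\}\le L/n$;*

*(b) $\mathbb P\{\Omega,\ a_0\ge b+2x\}=O(L/x)$;*

*(c) $\mathbb P\{\Omega,\ 0\le I_T\le B,\ D_f\ge2x\}=O(L/x)$.*

*Proof.* On $\Omega$, the inequality $I_T\ge b$ excludes $V_k$. So (a) follows from (7).

The event in (b) is determined before slot $T$. Given the past, $I_T\in[b,b+x]$ with probability at least $cx/n$. In that case (8) gives $\sigma_k^{\rm end}\ge x-\theta>\tau$. Now apply (a).

The event in (c) is determined before slot $T+1$. Given the past, $I_T+I_{T+1}\in[b+B,b+B+x]$ with probability at least $cx/n$. In that case (9) gives $\sigma_{k+1}^{\rm end}>\tau$. Also $\sum_{i=k}^{T+1}I_i\ge2B$ and $I_k\le B$, which together with $\Omega$ exclude $V_{k+1}$. Now apply (7). ∎

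### C. Two Properties of Gaussian Noise

Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$. For $0<\rho<1$, put $U_\rho g(v)=\mathbb E\,g(\rho v+\sqrt{1-\rho^2}Z)$ with $Z\sim\nu$. We use two published theorems.

- Nelson [18]: $\|U_\rho g\|_{1+\rho^{-2}}\le\|g\|_2$, with norms taken under $\nu$.
- Lehec [17], sharpening Eldan and Lee [16]: if $g\ge0$ and $\int g\,d\nu=1$, then $\nu\{U_\rho g>r\}\le c_\rho/(r\sqrt{\ln r})$ for all $r>1$. The constant $c_\rho$ does not depend on $d$ or $g$.

Let $X\in\mathbb C^\ell$ have any law $\mu$, and let $p_h$ be the density of $hX+Z$. Define
$$J(h)=\ln\frac{p_h(Y)}{q_h(Y)},\qquad Y\sim p_h .$$
The next lemma says that $J(h)$ cannot be aimed precisely at a large value, and that it grows in proportion when the gain grows.

**Lemma 4.** *Put $s(h)^2=|h|^2/(1+|h|^2)$.*

*(a) For $h$ in a bounded set and $a\ge1$, $\mathbb P\{a<J(h)\le a+1\}=O(a^{-1/2})$, uniformly in $\mu$ and $\ell$.*

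*(b) Let $0<|h|<|h'|$, $\rho=s(h)/s(h')$ and $\kappa=(1+\rho^{-2})/2$. If $\mathbb P\{J(h)\ge a\}\ge1/2$, then $\mathbb P\{J(h')\ge\kappa(a-3)-3\}\ge1/8$.*

*Proof.* The law of $J(h)$ depends only on $|h|$, so take the gains positive. Divide the output by $\sqrt{1+h^2}$ and identify $\mathcal{CN}(0,\mathrm{Id}_\ell)$ with $\nu$ on $\mathbb R^{2\ell}$. The output becomes $V_h=sX+\sqrt{1-s^2}Z$ with $s=s(h)$. If $g_h$ is its density relative to $\nu$, then $J(h)=\ln g_h(V_h)$. Moreover, $g_h=U_\rho g_{h'}$ whenever $h<h'$.

For (a), fix $\rho_0<1$ above the supremum of $s(h)$ on the bounded set. Every $g_h$ then equals $U_{\rho_0}g$ for some density $g$. The probability in question is at most $e^{a+1}\nu\{g_h>e^a\}\le e\,c_{\rho_0}/\sqrt a$.

For (b), let $E=\{g_h\ge e^a\}$, so that $\nu(E)\le e^{-a}$. Let $E'=\{U_\rho1_E\ge1/4\}$. Since $\mathbb E[U_\rho1_E(V_{h'})]=\mathbb P\{V_h\in E\}\ge1/2$, we have $\mathbb P\{V_{h'}\in E'\}\ge1/4$. Nelson's inequality gives
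$$\nu(E')\le4^{2\kappa}\nu(E)^\kappa\le e^{-\kappa(a-3)} .$$
So the part of $E'$ on which $\ln g_{h'}<\kappa(a-3)-3$ has probability at most $e^{-3}<1/8$ under the law of $V_{h'}$. ∎

### D. The Cost of a Late Report

Let $\mathcal T$ be the event $\alpha/2\le C_T\le3\alpha/4$. On $\mathcal T$ we have $B/3\le I_T\le B$ outside a negligible event.

Let $\mathcal F$ consist of $W^k$ and of $\mathcal G$ at the start of slot $T$, with $H_T$ omitted. Then $\Omega$, $b$ and $a_0$ are determined by $\mathcal F$, and $H_T$ is independent of $\mathcal F$ and of all packets.

**Lemma 5.** *For every $K\ge0$, $L\ge c\,m^3/n^2$.*

*Proof.* Since $L\ge\lambda^9$, we may assume $m\ge n^{2/3}\lambda^3$. Let $u=\epsilon m$ for a small constant $\epsilon$, and let $\Omega'=\Omega\cap\{u\le b\le2u\}$. By (4), $\mathbb P(\Omega')\ge c\epsilon m/n$. Suppose that $L\le c'm^3/n^2$, where $c'$ is small in terms of $\epsilon$. Otherwise there is nothing to prove.

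*In a strong slot, phase 0 gives little to packet $k$.* By (5) and $\sigma_k\ge0$, we have $J_0\le a_0+D_0$. Lemma 3(b) and (c) with $x=u$ give
$$\mathbb P\{J_0\ge6u\mid\Omega',\mathcal T\}=O\Big(\frac{Ln}{\epsilon^2m^2}\Big)\le\frac1{16}.$$
Given $\mathcal F$ and $H_T=h$, the variable $J_0$ has the law of $J(h)$, where $\mu$ is the law of $X_0$ given $\mathcal F$. This $\mu$ does not depend on $h$. By Markov's inequality, there is an $\mathcal F$-event $\Omega''\subset\Omega'$ with $\mathbb P(\Omega'')\ge\mathbb P(\Omega')/2$ on which some gain $h'$ in the range of $\mathcal T$ satisfies
$$\mathbb P\{J(h')\ge6u\}<1/8 .$$

*The same input fails in a deep fade.* On $\Omega''$, put $z=mb/(10n)$ and consider gains $h$ with
$$b+z\le nC_T\le b+2z. \tag{10}$$
These gains have probability at least $cz/n$, and they satisfy $C_T\le3\epsilon$.

Apply Lemma 4(b) to $h$ and $h'$ with $a=m\Gamma_T/2$, which tends to infinity. Here $\kappa\ge c/\Gamma_T$ with $c$ independent of $\epsilon$. Thus $\kappa(a-3)-3\ge6u$ if $\epsilon$ is small. It follows that $J_0<m\Gamma_T/2\le0.55\,mC_T$ with conditional probability at least $1/2$.

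By Lemmas 1 and 2, both $\iota_0-mC_T$ and $I_T-nC_T$ are $O(\lambda^2\sqrt m)=o(z)$. Also $mC_T\ge10z$. Whenever $J_0<m\Gamma_T/2$, we therefore have $I_T\ge b$ and, by (8) and (10),
$$\sigma_k^{\rm end}\ge-2z+4.5z-o(z)>\tau,$$
outside a negligible event. Lemma 3(a) now gives
$$\frac Ln\ge c\cdot\frac{\epsilon m}n\cdot\frac{\epsilon m^2}{n^2}.\qquad∎$$

### E. The Cost of Imperfect CSI and Finite Blocklength

**Lemma 6.** *For $K\ge1$, $L\gtrsim(n/\sqrt m)^{2^{1-K}}$. A pilot-based scheme also has $L\gtrsim m$. In the setting of Theorem 2(c), $L\gtrsim\sqrt n$.*

*Proof.* We may assume $L\le n/\lambda^2$. Condition on $\Omega\cap\{B/8\le b\le B/4\}\cap\mathcal T$. By (4), this event has probability bounded below, and it belongs to $\mathcal G$ at the start of slot $T$. Say that a statement holds *typically* if its conditional probability tends to one.

*Step 1: packet $k$ receives almost exactly what it lacks.* Define $a_{f+1}=a_f-J_f$. By (5),
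$$a_{K+1}=\sigma_k^{\rm end}-\sum_fD_f .$$
Lemma 3(a), Lemma 3(c) with $x=\lambda L$, and (6) show that typically
$$|a_{K+1}|\le y_{K+1}:=\lambda^2L .$$

*Step 2: a phase gains at most a square root.* Put $y_f=(\lambda y_{f+1})^2$. We show by backward induction that typically $|a_f|\le y_f$ for all $f$. The bound $a_f\ge-y_f$ follows from $J_f\ge-\tau$.

For the upper bound, condition on $W^k$ and on $\mathcal G$ at the start of phase $f$. This fixes $a_f$, $\ell_f$ and $H_T$, and $J_f$ has the law of $J(H_T)$ for some input law. If $a_f>y_f$, Lemma 4(a) bounds the conditional probability of $|a_f-J_f|\le y_{f+1}$ by
$$O(y_{f+1}/\sqrt{y_f})=O(1/\lambda).$$
This completes the induction.

Neither Sec. III-B nor these two steps used the transmitter's ignorance of the current gain. For $K=0$ they give $B/9\le a_0\le(\lambda^3L)^2$, which proves the last claim.

*Step 3: the gain is known only to within $m^{-1/2}$.* Let $K\ge1$. By Lemma 5 we may assume $m\le n/\lambda$, so that $J_0\le\iota_0+\tau=o(n)$. With $y=y_2\lesssim L^{2^{K-1}}$, typically
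$$a_1\ge B/10,\qquad |J_0+J_1-a_0|\le y. \tag{11}$$

Put $\eta=1/(\lambda\sqrt m)$. The density of $H_T$ is bounded above and below on the annulus defined by $\mathcal T$, and $\eta\to0$. We can therefore fix a realization of $\mathcal F$ and gains $h$ and $h'=(1+\eta)h$ in that annulus such that (11) has conditional probability $1-o(1)$ under both gains.

Run the encoder with gain $h$ in phase 0 and gain $h'$ in phase 1. Let $p_{h,h'}$ be the resulting density of $(Y_0,Y_1)$ given $\mathcal F$, and put
$$\Phi_{h,h'}=\ln\frac{p_{h,h'}(Y_0,Y_1)}{q_h(Y_0)\,q_{h'}(Y_1)} .$$
On the actual channel with gain $h$, we have $J_0+J_1=\Phi_{h,h}$, and likewise for $h'$.

The densities $p_{h,h'}$ and $p_{h',h'}$ are $O(1/\lambda)$ apart in total variation. Indeed, given all packets, the two means of $Y_0$ are $\eta|h|\sqrt m$ apart, and $Y_1$ is generated from $Y_0$ in the same way. So $|\ln(p_{h,h'}/p_{h',h'})|\le1$ with probability $1-o(1)$.

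Under $p_{h',h'}$ we also have $\|Y_0\|^2=m(1+|h'|^2)+O(\lambda\sqrt m+\lambda^2)$ outside a negligible event. This gives
$$\ln\frac{q_h(Y_0)}{q_{h'}(Y_0)}=O(m\eta^2)+O\big(\eta(\lambda\sqrt m+\lambda^2)\big)=O(\lambda).$$
Hence (11) for $h'$ implies $\Phi_{h,h'}\le a_0+y+\theta$ with probability $1-o(1)$ under $p_{h',h'}$, and therefore also under $p_{h,h'}$.

Now compare $p_{h,h}$ with $p_{h,h'}$. They have the same law of $Y_0$, the same function $J_0$, and the same law $\mu$ of $X_1$ given $Y_0$. Given $Y_0$, the variables $\Phi_{h,h}-J_0$ and $\Phi_{h,h'}-J_0$ are distributed as $J(h)$ and $J(h')$ for this $\mu$. So for some value of $Y_0$ with $a_1\ge B/10$,
$$\mathbb P\{J(h)\ge a_1-y\}\ge\tfrac12,\qquad\mathbb P\{J(h')>a_1+y+\theta\}<\tfrac18 .$$
Lemma 4(b) applies with $1+c\eta\le\kappa\le2$ and yields
$$\kappa(a_1-y-3)-3\le a_1+y+\theta .$$
Thus $3y+\theta+9\ge c\eta B/10$. It follows that $y\gtrsim n/\sqrt m$, which proves the first claim.

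*Pilots.* If $X_0$ is fixed, then $D_0=\iota_0$. For $m\ge\lambda^{c_2+1}$, this is typically at least $m\alpha/3$. Lemma 3(c) with $x=m\alpha/6$ then gives $L\ge cm$. For smaller $m$, the bound $L\gtrsim m$ is trivial. ∎

### F. Rate Adaptation That Meets the Converse

We first construct a code for one slot. The transmitter holds an infinite bit string, the *payload*. In phase $f$ it encodes a prefix of length $M_f$, called the *load*. It keeps the load slightly above what the receiver can decode until the last phase, so that no earlier symbol is wasted. In a deep fade it discards phase 0 and starts again.

Let $F$ be the last nonempty phase. A *path* consists of a starting phase $f_0\in\{0,1\}$, loads
$$0\le M_{f_0}\le\dots\le M_F\le n\lambda$$
in whole bits, and a string of length $M_F$. Its codeword in phase $f\ge f_0$ is indexed by $f_0$, the loads up to $M_f$, and the first $M_f$ nats of the string. Codewords are independent, uniform on the sphere $\|x\|^2=\ell_f$, and drawn afresh in each slot.

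A path *passes* if the scores $A_g$ of its codewords satisfy
$$\sum_{g=f}^FA_g\ge M_F-M_{f-1}+\tau\qquad(f_0\le f\le F), \tag{12}$$
where $M_{f_0-1}=0$. If exactly one path passes, the receiver outputs its string. Otherwise it outputs nothing. It need not be told $f_0$ or the loads.

If the rule below asks for an inadmissible load, the transmitter gives up and sends fixed vectors of full energy. Let $S=M_F$ if there is a transmitted path and it passes, and let $S=0$ otherwise. The *loss* of the slot is $\Lambda=(I-S)^+$.

**Lemma 7.** *The event that a path other than the transmitted one passes is negligible. The instants and loads can be chosen so that:*

*(a) $\mathbb E\Lambda\lesssim n\Psi_K(n,m)$ for $K\ge1$ and $n^{2/3}\le m\le n/\lambda^4$;*

*(b) $\mathbb E\Lambda\lesssim m+n/\sqrt m$ for a pilot-based scheme with $K=1$ and $m$ in the same range;*

*(c) $\mathbb E\Lambda\lesssim\sqrt n$ in the setting of Theorem 2(c).*

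*Proof.* A wrong path has a first phase $f\ge f_0$ in which its codeword was not sent. Its codewords from then on are independent of the outputs. The squared cosine between a uniform vector in $\mathbb C^\ell$ and a fixed vector has law $\mathrm{Beta}(1,\ell-1)$, so their scores are independent unit exponentials.

For given $f_0$, $f$ and loads, there are at most $e^{M_F-M_{f-1}}$ such paths. Each satisfies (12) with probability at most $n^{O(1)}e^{-(M_F-M_{f-1})-\tau}$. There are $n^{O(1)}$ choices of $f_0$, $f$ and loads, which proves the first claim.

Negligible events contribute $o(1)$ to $\mathbb E\Lambda$, because $\mathbb EI^2=O(n^2)$. We therefore assume the bounds of Lemma 1. From now on, $A_f$ is the score of the transmitted codeword, which the transmitter learns from the report.

*The load rule.* Set $M_0=m\lambda$. For each $f\ge1$ we will give an estimate $\hat C_f$, known at the start of phase $f$, and a margin $u_f\ge\lambda^3$ with
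$$|A_f-\ell_f\hat C_f|=o(u_f). \tag{13}$$
Up to rounding, set
$$M_f=\sum_{g=f_0}^{f-1}A_g+\ell_f\hat C_f+\begin{cases}u_f,&f<F,\\-u_f,&f=F.\end{cases}$$

Define $R_f=M_f-\sum_{g=f_0}^fA_g$ for $f\ge f_0$, and $R_{f_0-1}=0$. Then
$$0\le R_0\le m\lambda,\qquad0\le R_f\le2u_f\ \ (1\le f<F),\qquad-2u_F\le R_F\le-\tau .$$
Condition (12) reads $R_{f-1}-R_F\ge\tau$, so it holds. Also $M_F\le\sum_g A_g\le n\lambda$. The loads are therefore admissible if
$$A_f\ge R_{f-1}+2u_f\quad\text{for each }f\text{ with }f_0<f\le F, \tag{14}$$
and $M_{f_0}\ge0$. The last condition is automatic when $f_0<F$. For admissible loads, Lemma 1 gives
$$\Lambda\le3u_F+f_0|\iota_0|. \tag{15}$$

After phase 0, both terminals compute $\hat C=\ln(\|Y_0\|^2/m)=C+O(\lambda/\sqrt m)$. Put $\delta=\lambda^4m/n$. In the stated range of $m$, we have $\lambda^4/\sqrt m\le\delta\le1$.

*Ordinary slots: $\delta\le\hat C\le\lambda$.* Here $C=(1+o(1))\hat C$. Take $f_0=0$, $F=K$, $\hat C_1=\hat C$ and $u_1=\lambda^3n/\sqrt m$. For $2\le f\le K$, take
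$$r_f=\lceil10u_{f-1}/\hat C\rceil,\qquad t_f=n-r_f,\qquad u_f=\lambda^3\sqrt{r_f},\qquad\hat C_f=A_1/\ell_1 .$$
The instants depend only on $\hat C$, so the receiver knows them.

We have $u_1\hat C\ge n^{1/3}$, and $u_f\hat C$ is within a constant factor of $\lambda^3(u_{f-1}\hat C)^{1/2}$. Hence every $u_f$ and $r_f$ is at least a positive power of $n$, and $u_f=o(u_{f-1})$. Also $r_2=O(n/\lambda)$. It follows that $\ell_1\sim n$ and $\ell_f\sim r_f$, and Lemma 1 gives (13).

Condition (14) holds for $f=1$ because $A_1\ge\lambda^4m/2$ and $u_1\le\lambda^3m$. It holds for $f\ge2$ because $A_f\ge9u_{f-1}$. Solving the recursion for $u_f\hat C$ gives
$$\Lambda\le3u_K\lesssim(n/\sqrt m)^{2^{1-K}}\,C^{\,2^{1-K}-1}.$$
The last factor has finite mean, since $C$ has a bounded density.

*Deep fades.* In all other slots take $f_0=1$. The case $\hat C>\lambda$ is negligible, so $C\le2\delta$, an event of probability $O(\delta)$. On this event $\Gamma=O(\delta)$ and $|\iota_0|\lesssim m^2/n$.

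If $K=1$, keep $\hat C_1$ and $u_1$ as above. Should $M_1$ be negative, then $A_1\le2u_1$, so (15) holds in either case. These slots contribute $\lesssim m^3/n^2+n/\sqrt m$ to $\mathbb E\Lambda$.

If $K\ge2$, take $F=2$, $t_2=\lceil n/2\rceil$ and
$$\hat C_1=A_0/m,\qquad u_1=\lambda^5\sqrt n,\qquad\hat C_2=A_1/\ell_1,\qquad u_2=\lambda^5\sqrt m .$$
Lemma 1 with $\Gamma=O(\delta)$ gives (13). If $C\ge\lambda^6/\sqrt n$, then (14) holds and $\Lambda\lesssim m^2/n+\sqrt m\lesssim m^2/n$. This contributes $\lesssim m^3/n^2$. Smaller values of $C$ have probability $\lesssim n^{-1/2}$ and loss $\Lambda\le|I|\lesssim\sqrt n$, so they contribute $\lesssim1$. This proves (a).

For (b), send a pilot of energy $m$ and use the deep-fade rule for $K=1$ in every slot. Then (15) holds with $|\iota_0|\lesssim m$.

For (c), use one phase with load $nC-\lambda^3\sqrt n$, giving up if this is negative. Lemma 1 gives $\Lambda\le2\lambda^3\sqrt n$. ∎

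It remains to connect this code to the queue. Undetected errors are rare, but over an infinite horizon they must be repaired.

**Lemma 8.** *Each code of Lemma 7 yields a scheme with $p_{\rm v}-p_\infty\lesssim(1+\mathbb E\Lambda)/n$.*

*Proof.* We may assume $\mathbb E\Lambda\le n/\lambda$. The receiver keeps a stack of blocks, whose concatenation is its estimate of the data. The first bit of a decoded string is a flag.

- Flag 0 pushes the rest of the string, truncated so that the stack is no longer than the data that has arrived.
- Flag 1 removes the top block, if there is one.

A block is *good* if the stack up to and including it is a prefix of the data, and *bad* otherwise. The transmitter knows the stack from the reports. If there is a bad block, its payload starts with flag 1. Otherwise the payload is flag 0 followed by the undelivered data. In both cases it is padded with zeros.

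At the end of slot $i$, let
$$Q_i=iB-(\text{total length of good blocks})+n\lambda\,(\text{number of bad blocks}).$$
Put $\tilde S_i=-n\lambda$ if a wrong path passes in slot $i$, and $\tilde S_i=(S_i-\ln2)^+$ otherwise. No block is longer than $n\lambda$, so a wrong push or removal raises $Q$ by at most $n\lambda$. A correct removal lowers $Q$ by $n\lambda$. In every case,
$$Q_i\le(Q_{i-1}+B-\tilde S_i)^+ .$$
By the symmetry of the random code, the law of $(I_i,\Lambda_i,\tilde S_i)$ does not depend on the payload. These triples are therefore i.i.d.

A violation for any $W^k$ requires $Q_{k+w}>wB$. Unrolling the recursion gives
$$p_{\rm v}\le\mathbb P\{\tilde S_1+\dots+\tilde S_{j+w}<jB\ \text{ for some }j>-w\}.$$

The terms $j\le0$ require a negative $\tilde S_i$ and are negligible. The terms $j>N$ are negligible by a Chernoff bound. To see this, choose $t>0$ with $\mathbb Ee^{-t(C-\alpha)}<1$. Since $\mathbb E\Lambda=o(n)$ and $\tilde S_i\ge0$ outside a negligible event, $\limsup_n\mathbb Ee^{-t\tilde S_i/n}\le\mathbb Ee^{-tC}$.

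For $1\le j\le N$, use $\tilde S_i\ge I_i-\Lambda_i-1$, which holds outside a negligible event. Either the event in (2) occurs with $x=0$, or there are $j\le N$ and $i\le j+w$ with
$$0\le I_1+\dots+I_{j+w}-jB<(N+w)(\Lambda_i+1).$$
Since $w\ge1$, the sum contains a slot other than $i$. Condition on all slots except that one and apply (3). The probability is $\lesssim(1+\mathbb E\Lambda)/n$. Summing over $i$ and $j$, and using (2), completes the proof. ∎

### G. The Optimal Trade-off

*Proof of Theorem 1.* Lemmas 5 and 6 give $L\gtrsim n\Psi_K\ge n^{2^{-K}}$. The term $\lambda^{c_2}$ in (7) is therefore immaterial, and the lower bound follows. Lemmas 7(a) and 8 give the upper bound for $n^{2/3}\le m\le n/\lambda^4$. For larger $m$ it is trivial, because $\Psi_K\gtrsim1$.

The first term of $\Psi_K$ increases in $m$ and the second decreases. Both equal $n^{-e_K}$ at $m=n^{1-e_K/3}$, which exceeds $n^{2/3}$. This gives the minimum and locates every minimizer. ∎

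*Proof of Theorem 2.* For (a), Lemma 6 shows that the excess is $\gtrsim m/n+m^{-1/2}$. Lemmas 7(b) and 8 attain the minimum of this bound at $m=\lceil n^{2/3}\rceil$. Part (b) is Lemma 5 with $m=n$. Part (c) follows from Lemmas 6, 7(c) and 8. ∎

The same exponents describe the arrival rate that can be supported at a given reliability.

**Corollary 1.** *Fix $0<\alpha_0<\mathbb E[C]$ and let $\varepsilon=p_\infty(\alpha_0)$. With $K\ge1$ and $m$ optimized, the supremum of arrival rates at which $p_{\rm v}\le\varepsilon$ is achievable is $\alpha_0-\tilde\Theta(n^{-e_K})$. In the settings of Theorem 2(a) and 2(c), the exponent is $1/3$ and $1/2$, respectively.*

*Proof.* All bounds above are uniform for $\alpha$ near $\alpha_0$. A scheme for larger packets also serves smaller ones, by random padding. It therefore suffices to show that, for $\alpha<\alpha_0$ nearby,
$$c(\alpha_0-\alpha)\le p_\infty(\alpha_0)-p_\infty(\alpha)\lesssim\alpha_0-\alpha+1/n .$$
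For the left side, require that $C_1+\dots+C_{w+1}\in[\alpha,\alpha_0)$ and that the next $j$ capacities sum to at least $j\alpha$ for every $j$. For the right side, discard the terms $j>N$ in $p_\infty$ and use the bounded densities of the remaining sums. ∎

## IV. Comparison of Transmission Strategies

The table lists the results, with logarithmic factors omitted.

| Link | Reports inside the slot | Smallest excess | Best $m$ |
|---|---|---|---|
| No CSI, any code | 0 | does not vanish | – |
| No CSI, pilot-based | 1 | $n^{-1/3}$ | $n^{2/3}$ |
| No CSI, any code | 1 | $n^{-3/7}$ | $n^{6/7}$ |
| Perfect CSI, any code | 0 | $n^{-1/2}$ | – |
| No CSI, any code | 2 | $n^{-9/13}$ | $n^{10/13}$ |
| No CSI, any code | 3 | $n^{-21/25}$ | $n^{18/25}$ |

### A. Is a report needed?

In [1], rate adaptation was found numerically to outperform transmission at a fixed rate. Theorem 2 shows that, for long slots, it outperforms every scheme whose feedback comes only at slot boundaries. This includes incremental redundancy and superposition coding.

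Two reports without any prior CSI are asymptotically better than perfect CSI without a report inside the slot. A late report also reveals the noise that has occurred, and so removes most of the finite blocklength margin.

### B. When should the first report be sent?

Pilots cost $m/n$, because they displace data in every slot. Data sent before the report costs only $(m/n)^3$. The proof of Lemma 5 shows where this term comes from. The urgent packet lacks about $m$ nats with probability of order $m/n$. The slot is then a deep fade in which phase 0 decides the outcome with probability of order $(m/n)^2$.

Waiting is thus much cheaper than a pilot-based analysis suggests. With one report, the best position moves from $n^{2/3}$ to $n^{6/7}$.

## V. Conclusions and Future Work

We determined, up to logarithmic factors, how closely any coding scheme with a fixed number of feedback reports can approach the delay performance of an ideal Rayleigh fading link. The optimal order is attained by a code that is decoded slot by slot and uses data in place of pilots. Coding across slots cannot improve the exponent.

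The results are asymptotic in the slot length. They do not quantify the gain at a few hundred symbols, which would require the logarithmic factors and constants. They also assume that the first report has a fixed position. Letting that position depend on the backlog may reduce the cost of deep fades. For $K\ge2$ the construction adapts the later instants, and we do not know whether fixed instants suffice. Power allocation between phases, noisy reports and multiple antennas are not covered.

## Appendix

### Proof of Lemma 1

Let $Z_\parallel\sim\mathcal{CN}(0,1)$ be the noise component along $X$. Then $G=\|Z\|^2-|Z_\parallel|^2$ is an independent sum of $\ell-1$ unit exponentials. Outside a negligible event,
$$\Gamma\le\lambda^2,\qquad|Z_\parallel|\le\lambda,\qquad|G-\ell|\le\lambda\sqrt\ell+\lambda^2 .$$
With $\xi=2\sqrt\ell\,\Re\{H^*Z_\parallel\}$,
$$\|Y\|^2=\ell\Gamma+\xi+\|Z\|^2,\qquad\iota-\ell C=\frac{\xi+\Gamma(\ell-\|Z\|^2)}{1+\Gamma}.$$
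This gives the first bound.

For $\ell\ge\lambda^3$, both $v_1=\|Y\|^2/(\ell(1+\Gamma))$ and $v_2=G/\ell$ equal $1+O(\lambda/\sqrt\ell)$. The statement about $v_1$ is the last bound of the lemma. With $\varphi(v)=v-1-\ln v$,
$$\iota-\ell\ln\frac{\|Y\|^2}G=\ell\varphi(v_1)-\ell\varphi(v_2)-|Z_\parallel|^2=O(\lambda^2). \tag{16}$$
Finally, $A(X)=(\ell-1)\ln(\|Y\|^2/G)$ and $\ln(\|Y\|^2/G)=O(\lambda)$. ∎

### Proof of Lemma 2

In each phase, apply a unitary map that sends $X_f$ to the all-ones vector. This leaves the budget unchanged. The map and the phase length are fixed before the noise of that phase is drawn. The rotated noise samples of the slot are therefore i.i.d. $\mathcal{CN}(0,1)$ and independent of $H_i$, the packets, the shared randomness and the past. Since the budget is additive over symbols, the claims on independence and law follow.

By (16), outside a negligible event,
$$I_i=n\ln(1+\tilde\Gamma)+O(\lambda^2),\qquad\tilde\Gamma=|\sqrt nH+Z_\parallel|^2/G .$$
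The numerator is exponential with mean $n\bar\gamma+1$ and is independent of $G$. Hence
$$\mathbb P\{\tilde\Gamma>y\}=\Big(1+\frac y{n\bar\gamma+1}\Big)^{-(n-1)} .$$
For $0\le y\le\lambda^2$, this differs from $\mathbb P\{\Gamma>y\}=e^{-y/\bar\gamma}$ by $O(\lambda^4/n)$. For larger $y$, both probabilities are negligible. Since $C$ has a bounded density, (1) follows.

The event in (2) is monotone in each of its $N+w$ independent variables. Replacing the $I_i$ by $nC_i$ one at a time therefore changes its probability by $\lesssim1/n$. So does moving the thresholds from $jB-x$ to $jn\alpha$, because each sum of capacities has a bounded density. The terms $j>N$ in $p_\infty$ are negligible by a Chernoff bound, as $\alpha<\mathbb E[C]$. ∎
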